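# Decision fusion from samples: an elementary proof for finite rule classes and a correction of the nearest-neighbor bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao and Iyengar gave sample sizes for learning to fuse the outputs of $N$ detectors with unknown error distributions. Their main theorem asserts that a sample of size cubic in $N$ makes the nearest-neighbor rule competitive with all rounded Lipschitz functions. We show that this theorem is false as stated, both for continuous and for Boolean outputs. We prove their empirical estimation theorem in full by a short argument that uses Markov's inequality in place of Hoeffding's. We also prove three corrected forms of the main theorem: (i) for Boolean outputs, with a sample size of order $2^N$; (ii) for continuous outputs, with a rule that votes in fixed cells and a benchmark that counts undecided values as errors; and (iii) for the original rule, when a Lipschitz function separates the two hypotheses with a margin.

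*Subject terms:* decision fusion; empirical estimation; nearest-neighbor rule; Lipschitz functions; sample size.

## 1 Introduction

A fusion center combines the reports of several detectors into one decision. When the error probabilities of the detectors are known, a likelihood ratio test does this optimally [1]. Otherwise they may be estimated from data [2,3]. Rao and Iyengar [4] asked how many examples are needed to learn a good fusion rule with no knowledge of the distributions. We refer to their Theorems 2.1, 2.2 and 2.3 as RI-2.1, RI-2.2 and RI-2.3.

Let $h\in\{0,1\}$ be the true hypothesis and $y\in\mathcal Y\subseteq[0,1]^N$ the vector of detector outputs. The outputs are *Boolean* if $\mathcal Y=\{0,1\}^N$. The law of $(y,h)$ is arbitrary. (In Ref. 4 both are generated from a data vector $x$, and the choice $x=y$ produces any joint law.) A *rule* is a map $g:\mathcal Y\to\{0,1\}$, and its expected error is

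$$I(g)=P[g(y)\ne h].$$

The sample consists of $l\ge1$ independent copies $(y_1,h_1),\dots,(y_l,h_l)$ of $(y,h)$. All rules and cells are taken to be measurable. Throughout, $\epsilon>0$, $0<\delta<1$, $k>0$ and $0<t<1/2$.

Let $\mathcal L_k$ be the class of functions $f:[0,1]^N\to[0,1]$ that are $k$-Lipschitz in the Euclidean norm. A *rounding* of $f$ is a rule that equals $0$ where $f\le\frac12-t$, equals $1$ where $f\ge\frac12+t$, and is unrestricted elsewhere. The nearest-neighbor rule $h_{NN}$ finds the sample point closest to $y$ and returns the majority label of the examples located there. Ref. 4 leaves its value arbitrary when several distinct points are closest.

The main theorem, RI-2.3, lets $f^*$ minimize $I$ over the roundings of members of $\mathcal L_k$ and asserts that

$$l\ge\frac{k^2N^3}{\delta t^2\epsilon^2}+2\quad\Longrightarrow\quad P[I(h_{NN})-I(f^*)>2\epsilon]<\delta. \tag{1}$$

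**Implication (1) is false, so we cannot offer a simpler proof of it at full strength.** For continuous outputs, its conclusion can fail at every sample size (Proposition 3.1). For Boolean outputs, no learning method achieves it for all $N$ (Proposition 3.2). What we prove instead is the following.

- RI-2.1, the guarantee for empirical estimation, holds in full with a slightly smaller sample (Theorem 2.1).
- For Boolean outputs, the conclusion of (1) holds with a sample of order $2^N$. This recovers (1) itself when $k\ge2t$ and $N\le14$ (Theorem 2.3).
- For arbitrary outputs, it holds if one votes in fixed small cells and charges the Lipschitz competitor for its undecided values (Theorem 2.4).
- For $h_{NN}$ itself, with ties resolved by a nearest point, it holds under a margin condition, with a sample size proportional to a packing number (Theorem 2.5).

RI-2.1 is proved in Ref. 4 by citing Vapnik [5]. The simplest earlier proof we know combines a union bound with Hoeffding's inequality [6]; see Hanneke and Moran [7, Theorem 6], and the variant in Ref. 8 (Theorem 5.2). Our proof keeps the union bound and removes Hoeffding's inequality. It needs no convexity estimate for a moment generating function and no optimization of a parameter.

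The simplification lies in the arrangement, since the ingredients are old. The tail bound we derive is a case of Hoeffding's Theorem 1. The product we use is the capital of a proportional bettor [9,10]. The pairing of its factors is familiar from the textbook analysis of majority amplification [11].

The counterexamples apply two classical ideas: the inconsistency of the single nearest-neighbor rule, due to Cover and Hart [12], and the "no free lunch" argument [13]. We know of no earlier correction of (1). The equivalence of voting and empirical risk minimization on a finite domain is standard [13,14]. Lipschitz classification with a margin is studied in Ref. 15. Theorem 2.5 is a leave-one-out [13] form of the covering argument for separated classes found in Dasgupta and So [16]. Ashlagi et al. [17] show that the packing number determines the optimal sample size in the separated case.

Section 2 contains the positive results and Section 3 the counterexamples.

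## 2 Fusion Rule Estimation

We treat finite classes first. The guarantees for all the voting rules then follow by counting.

### 2.1 Empirical Risk Minimization

**Theorem 2.1** Let $\mathcal F$ be a finite nonempty class of rules. Let $f^*\in\mathcal F$ minimize $I$, and let $f_{\rm emp}\in\mathcal F$ make the fewest errors on the sample. Then

$$P[I(f_{\rm emp})-I(f^*)>\epsilon]<|\mathcal F|\,e^{-l\epsilon^2/2}. \tag{2}$$

Moreover, with probability one, $I(f_{\rm emp})=I(f^*)$ for all sufficiently large $l$.

*Proof.* We may assume $\epsilon<1$, since otherwise the event is empty. Fix $f\in\mathcal F$ with $I(f)-I(f^*)>\epsilon$, and put

$$Z_i=\mathbf 1[f(y_i)\ne h_i]-\mathbf 1[f^*(y_i)\ne h_i],\qquad W=\prod_{i=1}^l(1-\epsilon Z_i).$$

The factors of $W$ are positive and independent, and $EZ_i>\epsilon$. Hence $EW\le(1-\epsilon^2)^l$.

If $f_{\rm emp}=f$, then $\sum_iZ_i\le0$, so each factor $1-\epsilon$ can be paired with its own factor $1+\epsilon$. There are at most $l/2$ pairs, and every unpaired factor is at least $1$. Thus $W\ge(1-\epsilon^2)^{l/2}$, and Markov's inequality gives

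$$P[f_{\rm emp}=f]\le\frac{(1-\epsilon^2)^l}{(1-\epsilon^2)^{l/2}}\le e^{-l\epsilon^2/2}.$$

There are fewer than $|\mathcal F|$ such $f$, and summing over them proves (2).

For the last assertion, take $\epsilon$ below every positive value of $I(f)-I(f^*)$. The right side of (2) is summable in $l$, so the Borel–Cantelli lemma applies. □

For the class of all $2^{2^N}$ Boolean functions, the probability in (2) is less than $\delta$ once

$$l\ge\frac{2}{\epsilon^2}\left[2^N\ln2+\ln(1/\delta)\right]. \tag{3}$$

RI-2.1 states this with $\ln(2/\delta)$ in place of $\ln(1/\delta)$, together with almost sure convergence of $I(f_{\rm emp})$ to $I(f^*)$. Both parts are therefore proved.

### 2.2 Approximate Decision Rule

Partition $\mathcal Y$ into $K$ cells before drawing the sample. A *voting rule* is constant on each cell, where it takes a most frequent label among the examples in that cell. Tied and empty cells may receive either label.

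**Corollary 2.2** Let $\hat h$ be a voting rule, and let $g^*$ minimize $I$ over the rules that are constant on each cell. Then $P[I(\hat h)-I(g^*)>2\epsilon]<\delta$ whenever

$$l\ge\frac{K\ln2+\ln(1/\delta)}{2\epsilon^2}. \tag{4}$$

*Proof.* Among the $2^K$ rules constant on cells, $\hat h$ makes the fewest sample errors in each cell, and hence in total. Apply (2) with $2\epsilon$ in place of $\epsilon$. □

For Boolean outputs, the approximate decision rule of Ref. 4 compares the sample frequencies of $(y,0)$ and $(y,1)$. It is thus a voting rule with one cell per output vector, and it inherits the guarantee (3). The sample size in RI-2.2 depends on the sample itself, and we make no claim about that statement.

### 2.3 Nearest-Neighbor Rule

**Theorem 2.3** Suppose that the outputs are Boolean, and let $g^*$ minimize $I$ over all rules. Then $P[I(h_{NN})-I(g^*)>2\epsilon]<\delta$ whenever

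$$l\ge\frac{2^N\ln2+\ln(1/\delta)}{2\epsilon^2}.$$

In particular, (1) holds for Boolean outputs if $2^N\le2k^2N^3/t^2$.

*Proof.* An output vector that occurs in the sample is its own nearest neighbor, so $h_{NN}$ returns its majority label. Every other vector is an empty cell. Hence $h_{NN}$ is a voting rule with $K=2^N$, and Corollary 2.2 applies.

Since $\ln(1/\delta)\le1/\delta-1$, we have $2^N\ln2+\ln(1/\delta)\le2^N/\delta$. Under the stated condition, the sample size in (1) therefore suffices. Finally, $I(g^*)\le I(f^*)$. □

The condition holds when $k\ge2t$ and $N\le14$, because $2^N\le8N^3$ in that range.

#### 2.3.1 Approximation of Lipschitz functions

For continuous outputs, the benchmark in (1) is too strong. Every rule is a rounding of the constant $\frac12$, so $I(f^*)$ is the Bayes error, whatever the values of $k$ and $t$. We therefore count an undecided value as an error and define

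$$J(f)=P\left[h=0,\ f(y)>\tfrac12-t\right]+P\left[h=1,\ f(y)<\tfrac12+t\right],\qquad J^*=\inf_{f\in\mathcal L_k}J(f).$$

Every rounding $g$ of $f$ satisfies

$$I(g)\le J(f)\le I(g)+P\left[\,|f(y)-\tfrac12|<t\,\right].$$

**Theorem 2.4** Fix a partition of $\mathcal Y$ into $K$ cells such that any two points of one cell are less than $2t/k$ apart. If $\hat h$ is a voting rule and $l$ satisfies (4), then

$$P[I(\hat h)-J^*>2\epsilon]<\delta.$$

*Proof.* Let $f\in\mathcal L_k$. Two values of $f$ in one cell differ by less than $2t$, so no cell meets both $\{f\le\frac12-t\}$ and $\{f\ge\frac12+t\}$. Let $g$ equal $1$ on the cells meeting the second set and $0$ on the others.

Then $g$ is a rounding of $f$ that is constant on cells. In the notation of Corollary 2.2, $I(g^*)\le I(g)\le J(f)$. Thus $I(g^*)\le J^*$, and the corollary gives the result. □

For $\mathcal Y=[0,1]^N$, one may use $K=m^N$ equal subcubes with $m=\lfloor k\sqrt N/(2t)\rfloor+1$. Then $\hat h$ is a nearest-neighbor rule whose reference points are the subcube centers, labeled by vote.

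The original rule also succeeds when the two hypotheses are separated. Let $M$ be the largest number of points of $\mathcal Y$ with pairwise distances at least $2t/k$.

**Theorem 2.5** Suppose that $J(f)=0$ for some $f\in\mathcal L_k$, and that $h_{NN}$ resolves ties in distance by using one of the closest sample points. Then

$$E\,I(h_{NN})\le\frac{M}{l+1}.$$

Consequently, $P[I(h_{NN})>2\epsilon]<\delta$ whenever $l\ge M/(2\epsilon\delta)$.

*Proof.* Draw $l+1$ examples. Call one *isolated* if its output vector is at distance at least $2t/k$ from those of all the others. At most $M$ examples are isolated, so by symmetry the last is isolated with probability at most $M/(l+1)$.

Since $J(f)=0$, examples with opposite labels are almost surely at least $2t/k$ apart. If the rule built from the first $l$ examples errs on the last, then a nearest neighbor of the last has the opposite label. The last example is then isolated. This bounds the expected error, and Markov's inequality gives the second assertion. □

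#### 2.3.2 Feedforward neural networks

Ref. 4 uses (1) to compare $h_{NN}$ with sigmoidal networks. Proposition 3.1 refutes that comparison for continuous outputs whenever the family contains the zero network.

Theorem 2.4 supplies a replacement. Let $\mathcal N$ be a family of $k$-Lipschitz networks, with outputs clipped to $[0,1]$. Then $\mathcal N\subseteq\mathcal L_k$, so under the hypotheses of that theorem, $I(\hat h)\le\inf_{f\in\mathcal N}J(f)+2\epsilon$ with probability greater than $1-\delta$.

## 3 Examples

The next two propositions disprove (1). Their competitors are never undecided on the support of $y$, so neither depends on how the arbitrary values of a rounding are chosen.

Both use the following observation. If $0\le v\le1$ and $Ev\ge\frac14$, then $\frac14\le\frac18+\frac78P[v>\frac18]$, and so

$$P[v>\tfrac18]\ge\tfrac17. \tag{5}$$

**Proposition 3.1** Let $y$ be uniform on $[0,1]^N$, and let $h$ be independent of $y$ with $P[h=1]=\frac14$. For all $N$, $k$, $t$ and $l$,

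$$P\left[I(h_{NN})-I(f^*)>\tfrac1{16}\right]\ge\tfrac17.$$

Thus (1) fails for $\epsilon=1/32$ and $\delta=1/7$.

*Proof.* Every rule $g$ has $I(g)=\frac14+\frac12\operatorname{vol}\{g=1\}$. The zero rule is the rounding of the zero function, so $I(f^*)=\frac14$.

Almost surely the sample points are distinct, and their Voronoi cells $V_i$ overlap only in sets of volume zero. Hence

$$I(h_{NN})-I(f^*)=\frac v2,\qquad v=\sum_{i=1}^l h_i\operatorname{vol}(V_i).$$

The labels are independent of the cells, so $Ev=\frac14$. Apply (5). □

Neither restricting to Boolean outputs nor removing the noise rescues (1).

**Proposition 3.2** Let $S\subseteq[0,1]^N$ be a finite set with pairwise distances at least $2t/k$, and let $l\le|S|/2$. For any method of computing a rule $\hat f$ from the sample, there is a distribution with $y\in S$ such that $J(f)=0$ for some $f\in\mathcal L_k$, and yet

$$P[I(\hat f)>\tfrac18]\ge\tfrac17.$$

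*Proof.* For $g:S\to\{0,1\}$, let $y$ be uniform on $S$ and put $h=g(y)$. Define

$$f(y)=\min\left\{1,\ \tfrac12-t+k\operatorname{dist}\big(y,g^{-1}(0)\big)\right\},$$

with $f\equiv1$ if $g^{-1}(0)$ is empty. Then $f\in\mathcal L_k$. It equals $\frac12-t$ where $g=0$ and is at least $\frac12+t$ where $g=1$. So $J(f)=0$, and in particular $I(f^*)=0$.

Now choose $g$ uniformly at random. At least half the points of $S$ are absent from the sample. Given the sample, their labels are fair coin flips. The expected error of $\hat f$, averaged over $g$, is therefore at least $\frac14$. Fix a $g$ for which $E\,I(\hat f)\ge\frac14$, and apply (5). □

For a numerical instance, take $S=\{0,1\}^{31}$, $k=1$, $t=1/4$, $\epsilon=1/16$ and $\delta=1/7$. The sample size in (1) is

$$28672\cdot31^3+2=854{,}167{,}554<2^{30}=|S|/2,$$

so (1) fails for every method.

It also fails for any other fixed $k$ and $t$ once $N$ is large. Put $r=\lceil(2t/k)^2\rceil$, and let $S$ consist of the Boolean vectors that are constant on each of $\lfloor N/r\rfloor$ disjoint blocks of $r$ coordinates and zero elsewhere. Their distances are at least $\sqrt r\ge2t/k$, and $|S|=2^{\lfloor N/r\rfloor}$ outgrows every polynomial in $N$.

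Proposition 3.2 shows that, for fixed small $\epsilon$ and $\delta$, the factors $2^N$ in Theorem 2.3 and $M$ in Theorem 2.5 have the right order. It also explains the change of benchmark in Theorem 2.4. If all roundings of the constant $\frac12$ are admitted, then $I(f^*)=0$ for every labeling of every finite $S$. The second paragraph of the proof then rules out any distribution-free sample size on the full cube.

Two steps of the printed proof of RI-2.3 fail.

1. It seeks to show that $I$ is uniformly close to an auxiliary functional $I_{NN}$, over a class containing $h_{NN}$. But $I_{NN}(h_{NN})=0$, whereas $I(h_{NN})\ge\frac14$ in Proposition 3.1.
2. It infers that a Voronoi cell is small from short gaps between the coordinate projections of the sample. Points spaced closely along the diagonal of a square have short gaps in both coordinates, yet the cells near the center are long strips.

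## 4 Conclusions

The nearest-neighbor theorem of Ref. 4 does not hold as stated. Its empirical estimation theorem does, and follows from Markov's inequality applied to a single product. For Boolean outputs, the three methods of Ref. 4 are all voting rules when empirical estimation ranges over all Boolean functions. That one argument therefore gives each of them the sample size (3), and the exponential dependence on $N$ is unavoidable.

For continuous outputs, we obtain guarantees either by voting in fixed cells against the benchmark $J^*$, or by assuming a margin. We do not claim that the number of cells in Theorem 2.4 is optimal. Together, the results of Ashlagi et al. [17] and Zou [18] yield a sample size of order $[M+\ln(1/\delta)]/\epsilon^2$ with a considerably more elaborate learner. It would be interesting to reach that bound with a rule and a proof as simple as those given here.

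## References

1. Z. Chair and P. K. Varshney, "Optimal data fusion in multiple sensor detection systems," *IEEE Trans. Aerospace Electronic Systems* **22**(1), 98–101 (1986).
2. A. Naim and M. Kam, "On-line estimation of probabilities for Bayesian distributed detection," *Automatica* **30**(4), 633–642 (1994).
3. N. S. V. Rao, "Distributed decision fusion using empirical estimation," *IEEE Trans. Aerospace Electronic Systems* **33**(4), 1106–1114 (1997).
4. N. S. V. Rao and S. S. Iyengar, "Distributed decision fusion under unknown distributions," *Opt. Eng.* **35**(3) (1996), doi:10.1117/1.600635.
5. V. Vapnik, *Estimation of Dependences Based on Empirical Data*, Springer-Verlag, New York (1982).
6. W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.* **58**, 13–30 (1963).
7. S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961 (2026).
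8. T. Devale, S. Hanneke, and A. Shaeiri, "Agnostic marginal-nonuniform learning," arXiv:2611.12694 (2026).
9. J. L. Kelly, Jr., "A new interpretation of information rate," *Bell System Tech. J.* **35**, 917–926 (1956).
10. I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. Roy. Statist. Soc. B* **86**(1), 1–27 (2024).
11. M. Sipser, *Introduction to the Theory of Computation*, 3rd ed., Sec. 10.2, Cengage Learning, Boston (2013).
12. T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Information Theory* **13**(1), 21–27 (1967).
13. L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, New York (1996).
14. A. Kontorovich and I. Pinelis, "Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model," arXiv:1606.08920 (2016).
15. L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer, "Efficient classification for metric data," arXiv:1306.2547 (2013).
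16. S. Dasgupta and G. So, "Online nearest neighbor classification," arXiv:2307.01170 (2023).
17. Y. Ashlagi, R. Livni, S. Moran, and T. Waknine, "Margin in abstract spaces," arXiv:2603.07221 (2026).
18. L.-Y. Zou, "The optimal sample complexity of agnostic PAC learning for partial concept classes," arXiv:2611.27946 (2026).
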